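# Single Proxy Control Without Completeness or Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative control outcome (NCO) that proxies the treatment-free potential outcome can be used to remove confounding bias. Park, Richardson and Tchetgen Tchetgen (2024) showed that one such proxy identifies the effect of treatment on the treated (ETT) if the treatment odds uniquely solve an integral equation, or if a bridge function exists. Both conditions typically fail for a categorical NCO and a continuous outcome. We show that their causal graph supplies a third source of identification, namely the association between the NCO and the outcome among treated units. For an ordinal NCO, we bound the width of the sharp identified set above and below by the product of a bridge approximation error and a measure of effect heterogeneity. This gives a necessary and sufficient condition for identification. In the absence of a bridge, three NCO levels identify the ETT whenever ranks happen to be preserved, and $2k+1$ levels accommodate $k$ latent response types. Neither structure has to be assumed. For unrestricted effects, the width is at most a constant times their $2k$th central moment. Under smoothness conditions, we construct an estimator that is consistent whenever the ETT is identified, and a confidence interval that is valid without identification. Both attain the root-$N$ rate when there are at most $k$ smooth response types.

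## 1 Introduction

Observational comparisons of treated and untreated units are open to confounding by factors that were never recorded. The control outcome calibration approach of Tchetgen Tchetgen (2014) addresses this with an NCO that is related to treatment only through the treatment-free potential outcome. For continuous outcomes, that approach asks little of the NCO but assumes a constant treatment effect. Park, Richardson and Tchetgen Tchetgen (2024), henceforth PRT, allow arbitrary effects but ask much more of the NCO. It must be complete for the outcome, in the sense that an integral equation has only one solution, or it must admit a bridge function.

The sharpest related results concern shadow variables, the missing data counterpart of an NCO (d'Haultfœuille, 2010). Li, Miao and Tchetgen Tchetgen (2023) characterize identification of a mean by an orthogonality condition. For a categorical proxy, their condition amounts to a bridge at almost every covariate value. Chen, Simchi-Levi and Xiong (2026) obtain sharp linear programming bounds for discrete outcomes when completeness fails. Root-$N$ inference is available without unique solutions, but it still rests on a bridge (Li et al., 2023; Bennett et al., 2023; Graham and Rotnitzky, 2026).

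The missing data analogy leaves something out. A nonrespondent has no recorded outcome, whereas a treated unit has one. PRT use treated outcomes only through their mean. In this paper we use their joint distribution with the NCO, as PRT's causal graph permits. Our main result, Result 2, shows that a rich proxy and homogeneous effects substitute for each other, and it determines the rate of exchange. It yields point identification at laws where completeness, the bridge condition and the condition of Li et al. all fail. Treated outcomes also help when completeness holds. In an example, they shorten a uniformly valid confidence interval from length $N^{-o(1)}$ to order $N^{-1/2}$.

Several ingredients have precedents. That a positive measure with $k$ atoms is determined by $2k+1$ Chebyshev moments is classical (Karlin and Studden, 1966). Nonnegative interpolating functions also underlie exact and stable recovery in super-resolution (de Castro and Gamboa, 2012; Eftekhari et al., 2021). Wu and Mao (2025) and Shahn and Madigan (2025) use a variable that is independent of the treated potential outcome given the untreated one, in unconfounded studies and under rank conditions. Xu and Gretton (2025) study a single proxy through a bridge equation, assuming deterministic outcomes. To our knowledge, the product bounds, the resulting characterization, and root-$N$ inference with an estimated proxy mechanism and no bridge are new.

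## 2 Notation and Brief Review of Single Proxy Control

We observe $N$ independent copies of $(Y,A,W,X)$. Here $Y$ is a real outcome, $A$ is a binary treatment with $0<\Pr(A=1)<1$, and the NCO $W$ and covariates $X$ are Euclidean. The potential outcomes $Y^0$ and $Y^1$ are integrable. Write $E_1$ for expectation given $A=1$, so that the ETT is $\psi^*=E_1(Y^1-Y^0)$.

We study two models at once. In model $\mathcal M_0$ we set $V=0$, and in model $\mathcal M_1$ we set $V=Y^1$. In both, $Z=(V,X)$ is observed among the treated, and the following hold.

**Assumption 1.** $Y=Y^A$, and treatment has no effect on $W$.

**Assumption 2.** $W\perp\!\!\!\perp (A,V)\mid (Y^0,X)$.

**Assumption 3.** The law of $(Y^0,X)$ given $A=1$ has a density $\varrho$ with respect to its law $\mu$ given $A=0$.

Assumption 3 is positivity, in the form that makes the treatment odds finite. Model $\mathcal M_0$ imposes the conditional independence in PRT's Assumption 2. Model $\mathcal M_1$ is the model of their Figure 2, in which $W$ has parents $(Y^0,X)$ and no other edges, and their Section 6 also describes this property. It is formally stronger than $\mathcal M_0$. It holds automatically under $\mathcal M_0$ when $Y^1$ is a function of $(Y^0,X)$. It places no restriction on the joint law of the potential outcomes, and treatment may depend on both of them.

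Let $K(dw\mid y,x)$ be the law of $W$ given $Y=y$, $X=x$ and $A=0$. For $z=(v,x)$, define
$$Kb(y,z)=\int b(w,z)\,K(dw\mid y,x).$$
PRT prove that $\psi^*$ is identified in two cases. The first is that
$$E\{\omega(Y,X)\mid W,X,A=0\}=\frac{\Pr(A=1\mid W,X)}{\Pr(A=0\mid W,X)} \tag{1}$$
has a unique solution $\omega$. The second is that some bridge function $b^*(w,x)$, integrable among the treated, satisfies $Kb^*=y$.

Throughout, $\lambda(f)=\int f\,d\lambda$, and $\|f\|_{C^j}$ is the largest supremum norm of a derivative of $f$ of order at most $j$. The length of an interval $I$ is $|I|$.

## 3 Identification of the Effect of Treatment on the Treated

### 3.1 Identification via Outcome-Dependent Approximate Bridges

Let $\lambda^*$ be the law of $(Y^0,Z)$ among the treated. By Assumption 2, it solves
$$\lambda(Kb)=E_1\{b(W,Z)\}\quad\text{for all bounded measurable } b. \tag{2}$$
Let $\Lambda$ be the set of probability laws $\lambda$ of $(y,z)$ that solve (2), have $\lambda(|y|)<\infty$, and have a $(y,x)$-marginal that is absolutely continuous with respect to $\mu$. Let $\Psi$ be the sharp identified set, that is, the set of ETT values over all laws in the model that generate the observed law.

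**Result 1.** *Under Assumptions 1–3, $\Psi$ is the interval $\{E_1(Y)-\lambda(y):\lambda\in\Lambda\}$, and*
$$|\Psi|=2\sup_{\lambda\in\Lambda}\ \inf_{b\text{ bounded}}\lambda\big(|y-Kb|\big). \tag{3}$$
*Each of PRT's two conditions makes (3) zero.*

The proof, in Supplementary Material B.1, is a duality argument of the kind used by Douglas (1964). In $\mathcal M_1$, the function $b$ may depend on the treated outcome. For each value of that outcome, it then needs to reproduce $y$ only where the compatible laws put mass. We next determine how much this gains.

### 3.2 Identification via an Ordinal Proxy

Suppose that $W\in\{0,\dots,n\}$ with $n\ge1$, and put $k=\lfloor n/2\rfloor$. Any function of a valid proxy is a valid proxy, so the upper bounds below also apply to a continuous NCO after it is cut into categories.

Let $g(W)\in\mathbb R^{n+1}$ be the vector of category indicators, and define
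$$u(y,x)=E\{g(W)\mid Y=y,X=x,A=0\},\qquad q(z)=E_1\{g(W)\mid Z=z\}.$$
Square brackets denote divided differences in $y$, with repeated nodes allowed. For $t=(t_0,\dots,t_n)$, let $M(t,x)$ be the square matrix with rows $u(\cdot,x)[t_0,\dots,t_i]^\top$, $i=0,\dots,n$.

**Assumption 4.** There is a constant $\kappa\ge1$ such that, for every $x$:

(i) the law $\mu_x$ of $Y$ given $X=x$ and $A=0$ has support $[0,1]$ and no mass at $0$ or $1$;

(ii) $u(\cdot,x)\in C^n[0,1]$, and for all $t\in[0,1]^{n+1}$, both $M(t,x)$ and $M(t,x)^{-1}$ have operator norm at most $\kappa$.

This assumption concerns only the observed law of the untreated. Invertibility of $M$ means that no nontrivial linear combination of the category probabilities has more than $n$ zeros, counted with multiplicity. Such functions form an extended Chebyshev system. Ordinal probit and adjacent-category logit mechanisms with a smooth monotone index have this property. When the index is linear in $y$, they admit no bridge. Supplementary Material A gives the details.

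We measure the failure of the bridge condition by
$$D_j(x)=\inf_{\beta\in\mathbb R^{n+1}}\big\|y-\beta^\top u(y,x)\big\|_{C^j[0,1]},\qquad j=0,n.$$
These satisfy $D_0\le D_n\le1$, and each vanishes exactly when a bridge exists at $x$.

To measure heterogeneity, let $p_c(y)=\prod_{i=1}^n(y-c_i)$. Let $\mathcal C$ be the compact set of $c\in[0,1]^n$ for which $p_c$ does not change sign on $[0,1]$. Define
$$H(z)=\min_{c\in\mathcal C}E_1\big\{|p_c(Y^0)|\ \big|\ Z=z\big\}.$$
For three levels, $H(z)$ is at most the conditional variance of $Y^0$ given $Z=z$ among the treated. The two are of the same order if $Y^0$ stays away from the endpoints.

**Result 2.** *Under Assumptions 1–4,*
$$\frac{E_1\{D_0(X)H(Z)\}}{(n+1)\kappa^4}\ \le\ |\Psi|\ \le\ 6\kappa^6\,E_1\{D_n(X)H(Z)\}. \tag{4}$$
*Consequently, the ETT is identified if and only if, for almost every $z=(v,x)$ among the treated, at least one of the following holds:*

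*(B) a bridge function exists at $x$;*

*(T) given $Z=z$ and $A=1$, the variable $Y^0$ takes at most $k$ values.*

The product in (4) makes identification itself doubly robust, since either factor can remove the ambiguity. In $\mathcal M_0$ with a continuous outcome, (T) never holds. PRT's bridge condition is then necessary at almost every $x$, so any further identification must come from the treated outcomes.

In $\mathcal M_1$, condition (T) covers familiar situations. Suppose each unit has one of $k$ latent types, and $Y^1=m_j(Y^0,X)$ for type $j$, where each unknown $m_j$ is injective in its first argument. Then (T) holds for a proxy with $2k+1$ levels. Rank preservation has one type and needs three levels. A mixture of nonresponders and units with a common effect needs five. These counts are exact. If there is no bridge and $Y^0$ takes $k$ values given $Z$ with positive probability, then $2k$ levels do not identify the ETT.

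Condition (T) is not an additional assumption that the analyst must trust. The set $\Psi$ ranges over laws with arbitrary effect heterogeneity. The proof shows that if one compatible law satisfies (T), then all of them do.

For three levels this has a simple geometric meaning. The curve $y\mapsto u(y,x)$ is strictly convex in the probability simplex, and $q(z)$ is an average of points on it. Condition (T) holds exactly when $q(z)$ lies on the curve. In that case $q(z)=u\{c(z),x\}$ has a unique solution $c(z)$, and $\psi^*=E_1\{Y-c(Y,X)\}$.

### 3.3 Unrestricted Effects and Other Estimands

**Result 3.** *Suppose that Assumptions 1–4 hold in $\mathcal M_1$, with $n\ge2$.*

*(i) For every measurable function $c$,*
$$|\Psi|\le6\kappa^6E_1\big[\{Y^0-c(Z)\}^{2k}\big].$$
*In particular, $|\Psi|\le6\kappa^6E_1\{(Y^1-Y^0-\psi^*)^{2k}\}$.*

*(ii) The exponent is exact. Suppose that, among the treated, $D_0(X)\ge\epsilon>0$ and $Y^0=c(Z)+\sigma\xi\in[\epsilon,1-\epsilon]$, where $\xi$ is bounded, has no atoms, and is independent of $Z$. Then $|\Psi|/\sigma^{2k}$ lies between positive constants that depend only on $n$, $\kappa$, $\epsilon$ and the law of $\xi$.*

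*(iii) If (T) holds almost everywhere, the joint law of $(Y^0,Y^1,X)$ among the treated is identified.*

*(iv) Add to the model the positivity condition $\Pr(A=1\mid Y^0,Y^1,X)>0$. If (T) holds almost everywhere and the law identified in (iii) satisfies $Y^1=m(Y^0,X)$, then the population average effect is identified and equals*
$$\Pr(A=1)\,\psi^*+E\big[(1-A)\{m(Y,X)-Y\}\big].$$

By part (i), individual effects of size at most $\delta$ leave an ambiguity of order $\delta^2$ with three levels and $\delta^4$ with five. No bound on $\delta$ need be known. To reach the population average effect, PRT suggest assuming rank preservation or finding a second proxy. Part (iv) shows that when ranks are in fact preserved, one three-level proxy reveals this and identifies that effect.

## 4 A Minimum Distance Estimator

We now work in $\mathcal M_1$. Let $d=1+\dim(X)$, $\ell=\lfloor d/2\rfloor+1$ and $r=n+\ell$.

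**Assumption 5.**

(i) $(Y^0,X)$ and $(Y^1,X)$ lie in $[0,1]^d$, and $\mu$ has a Lebesgue density bounded away from zero and infinity.

(ii) $u\in C^s([0,1]^d)$ for an integer $s>r+d$.

(iii) $\varrho\in L_2(\mu)$.

Let $N_a$ be the number of units with $A=a$, and let $\mathbb P_a$ denote the average over them. Among the untreated, compute $\widehat u$ by least squares regression of $g(W)$ on tensor-product splines in $(Y,X)$. Use degree $s$ and simple, equally spaced knots whose mesh $h$ satisfies
$$N^{1/2}h^s\to0,\qquad N^{1/2}h^{r+d}\to\infty. \tag{5}$$

Let $\mathcal H$ be the $L_2$-Sobolev space of order $\ell$ on $[0,1]^d$, scaled so that its reproducing kernel satisfies $\mathcal K(z,z)\le1$. For any probability law $\lambda$ on $[0,1]^{1+d}$, define
$$\Delta(\lambda)=\sup_{\beta\in\mathcal H^{n+1},\ \|\beta\|\le1}\Big|\lambda\{\beta(z)^\top\widehat u(y,x)\}-\mathbb P_1\{\beta(Z)^\top g(W)\}\Big|.$$
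This is a kernel matching criterion, similar to those used for label shift (Zhang et al., 2013). Its square is a convex quadratic function of $\lambda$.

Choose a measurable $\widehat\lambda$ with $\Delta(\widehat\lambda)\le\inf_\lambda\Delta(\lambda)+N^{-1/2}$. Given $\alpha\in(0,1)$ and a constant $\Gamma\ge1$, set
$$\widehat\psi=\widehat\lambda(v-y),\qquad \widehat I=\big\{\lambda(v-y):\Delta(\lambda)\le t_N+N^{-1/2}\big\},\qquad t_N^2=\frac1\alpha\Big(\frac1{N_1}+\frac{2\Gamma^2}{N_0}\Big).$$

**Result 4.** *Suppose that Assumptions 1–5 hold in $\mathcal M_1$.*

*(i) $|\widehat\psi-\psi^*|\le6\kappa^6E_1\{D_n(X)H(Z)\}+o_P(1)$. Hence $\widehat\psi$ is consistent whenever the ETT is identified.*

*(ii) For any $C^\ell$ functions $c_1,\dots,c_k:[0,1]^d\to[0,1]$, let $G=E_1\big[\prod_{j=1}^k\{Y^0-c_j(Z)\}^2\big]$. Then*
$$|\widehat\psi-\psi^*|\le12\kappa^6G+O_P(N^{-1/2}),\qquad|\widehat I|\le24\kappa^6G+O_P(N^{-1/2}).$$

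*(iii) If $\|\varrho\|_{L_2(\mu)}\le\Gamma$, then $\liminf_N\Pr(\psi^*\in\widehat I)\ge1-\alpha$, whether or not the ETT is identified. This holds uniformly over laws that share bounds on the density of $\mu$ and on $\|u\|_{C^s}$, and have $\Pr(A=1)$ bounded away from $0$ and $1$.*

The procedure does not use the functions $c_j$. If there are at most $k$ response types whose inverse response curves extend to such functions, then $G=0$ and both rates are root-$N$.

The last result shows that the gain is not confined to incomplete proxies. Let $P_0$ be the following law without covariates. Treatment has probability $1/2$, the outcome $Y^0=Y^1$ is uniform on $[0,1]$ in both arms, and $W=2^{Y^0}-1+\varepsilon$ with independent standard normal $\varepsilon$. This proxy is complete, so PRT's identification result applies. Let $\mathcal P_j$ be the set of laws in $\mathcal M_j$ that have outcomes in $[0,1]$, satisfy $\|\varrho\|_{L_2(\mu)}\le2$, and agree with $P_0$ on $\Pr(A=1)$ and on the observed law of the untreated.

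**Result 5.** *Any interval $I_N$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_0$ satisfies*
$$\liminf_NP_0\big(|I_N|\ge N^{-\epsilon}\big)\ge1-2\alpha\quad\text{for every }\epsilon>0.$$
*In contrast, compute $\widehat I$ with $\Gamma=2$ after cutting $W$ at any two distinct fixed points. Then $\widehat I$ has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_1$, and $|\widehat I|=O_P(N^{-1/2})$ under $P_0$.*

## 5 Discussion and Possible Extensions

Earlier versions of control outcome calibration restrict either the treatment effect or the proxy. Result 2 places both kinds of restriction in one model, as the two ways in which a product can vanish. For ordinal proxies satisfying Assumption 4, there is no other route to identification.

The new route relies on the full causal graph. It can fail if the NCO predicts the treated outcome beyond $(Y^0,X)$, so this independence deserves scrutiny in applications. Exact satisfaction of (T) is also special. For that reason Result 3(i) and the interval $\widehat I$, which allow unrestricted effects, may matter more in practice than point identification.

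We have not established asymptotic normality or efficiency of $\widehat\psi$. The radius of $\widehat I$ is conservative, and the smoothness requirement has not been optimized. Under (B) alone we prove only consistency, and the estimator of PRT remains the natural choice when a bridge is known to exist. A single procedure that is efficient under both (B) and (T) is left for future work.

# Supplementary Material

## A Details of the Main Paper

### A.1 Divided Differences

For $f\in C^j[0,1]$, the Hermite–Genocchi formula expresses $f[t_0,\dots,t_j]$ as the integral of $f^{(j)}(\sum_i\theta_it_i)$ over a simplex of weights $\theta$, of volume $1/j!$. The divided difference is therefore continuous in the nodes and bounded by $\|f\|_{C^j}/j!$.

Say that $f$ *vanishes on the list* $(c_1,\dots,c_j)$ if $f[c_1,\dots,c_i]=0$ for $i=1,\dots,j$. This means that the nodes are zeros of $f$, counted with multiplicity. Newton's formula then gives
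$$f(y)=f[c_1,\dots,c_j,y]\prod_{i=1}^j(y-c_i). \tag{6}$$
In particular, $M(t,x)\beta=0$ if and only if $\beta^\top u(\cdot,x)$ vanishes on $t$. Suppose that $M$ is always invertible, $x$ ranges over a compact set, and $\partial_y^ju$ is jointly continuous for $j\le n$. Then compactness supplies a finite $\kappa$.

### A.2 Examples Satisfying Assumption 4(ii)

Let the index $\eta(y,x)$ be $C^n$ in $y$ with $\partial_y\eta\ne0$. Zeros may then be counted on the $\eta$ scale.

In the ordinal probit mechanism, $\Pr(W\le w\mid y,x)=\Phi(\theta_w-\eta)$ with $\theta_0<\dots<\theta_{n-1}$. A nontrivial combination of category probabilities has the form $F(\eta)=b+\sum_{w<n}b_w\Phi(\theta_w-\eta)$. Either $F$ is a nonzero constant, or $F'$ equals $e^{-\eta^2/2}$ times a nontrivial combination of the $n$ functions $e^{\theta_w\eta}$. Such a combination has at most $n-1$ zeros, so $F$ has at most $n$ by Rolle's theorem.

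In the adjacent-category logit mechanism, $\Pr(W=w\mid y,x)\propto a_we^{w\eta}$ with $a_w>0$. A nontrivial combination is a nonzero polynomial of degree at most $n$ in $e^\eta$, divided by a positive function. It too has at most $n$ zeros.

In both mechanisms, if $\eta$ is affine in $y$, every combination extends to a bounded real analytic function of $y\in\mathbb R$. It cannot equal $y$ on $[0,1]$, so no bridge exists.

## B Proof

### B.1 Proof of Result 1

Every law in the model that generates the observed law gives an element of $\Lambda$, by Assumptions 1–3.

Conversely, fix $\lambda\in\Lambda$ and draw $A$ from its observed law. If $A=0$, draw $(Y^0,W,X)$ from the observed law of the untreated and set $Y^1=Y^0$. If $A=1$, draw $(Y^0,Z)$ from $\lambda$ and then $W$ from $K(\cdot\mid Y^0,X)$. In $\mathcal M_0$, also draw $Y^1$ from the observed law of $Y$ given $(W,X,A=1)$. This law satisfies Assumptions 1–3, and by (2) it reproduces the observed law. Since $\Lambda$ is convex, $\Psi$ is the stated interval.

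For $\lambda',\lambda''\in\Lambda$ with midpoint $\lambda$, and any bounded $b$,
$$\lambda'(y)-\lambda''(y)=(\lambda'-\lambda'')(y-Kb)\le2\lambda(|y-Kb|).$$
This proves "$\le$" in (3).

For the reverse inequality, fix $\lambda\in\Lambda$ and put $\delta=\inf_b\lambda(|y-Kb|)$. The Hahn–Banach theorem in $L_1(\lambda)$ gives a function $\xi$ with $|\xi|\le1$, $\lambda(\xi y)=\delta$, and $\lambda(\xi Kb)=0$ for all bounded $b$. Taking $b=1$ shows that $(1\pm\xi)\lambda$ are probability laws. Both belong to $\Lambda$, and their means of $y$ differ by $2\delta$.

If (1) has a unique solution, all elements of $\Lambda$ have the same $(y,x)$-marginal. Indeed, the $\mu$-density of that marginal, multiplied by $\Pr(A=1)/\Pr(A=0)$, solves (1). If a bridge $b^*$ exists, its truncations $b_j$ satisfy $\lambda(|y-Kb_j|)\le E_1|b^*-b_j|\to0$ for every $\lambda\in\Lambda$. In both cases $|\Psi|=0$. ∎

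### B.2 Proof of Result 2

Fix $x$ and suppress it. Let $\mathcal U=\{\beta^\top u:\beta\in\mathbb R^{n+1}\}$. This space has dimension $n+1$ and contains the constants.

For $c\in[0,1]^n$, write $M(c,y)$ for the matrix with nodes $(c_1,\dots,c_n,y)$. Its first $n$ rows do not depend on $y$. For $f\in C^n[0,1]$, define
$$\gamma_c=M(c,0)^{-1}(0,\dots,0,1)^\top,\qquad e_c=\gamma_c^\top u,$$
$$\beta_{c,f}=M(c,0)^{-1}\big(f[c_1],\dots,f[c_1,\dots,c_n],0\big)^\top.$$

**Lemma.**

*(a) $e_c$ equals $p_c$ times a function with values in $[\kappa^{-2},\kappa^2]$.*

*(b) $|f-\beta_{c,f}^\top u|\le3\kappa^2\|f\|_{C^n}|p_c|$ on $[0,1]$.*

*(c) For each nonnegative $e\in\mathcal U$ there is $c\in\mathcal C$ with $e\ge(\max e)\,|p_c|/\{(n+1)\kappa^4\}$.*

*Proof.* (a) The function $e_c$ vanishes on $c$, so (6) gives $e_c(y)=e_c[c,y]\,p_c(y)$. We have $M(c,y)\gamma_c=(0,\dots,0,e_c[c,y])^\top$ and $\kappa^{-1}\le|\gamma_c|\le\kappa$. Hence $\kappa^{-2}\le|e_c[c,y]|\le\kappa^2$. This divided difference is continuous in $y$ and equals $1$ at $y=0$, so it is positive.

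(b) The function $f-\beta_{c,f}^\top u$ vanishes on $c$. Since $\sum_{j\ge0}(j!)^{-2}<4$, we have $|\beta_{c,f}|\le2\kappa\|f\|_{C^n}$. The vector $u[c,y]$ is a row of $M(c,y)$, so its norm is at most $\kappa$. The divided difference in (6) is therefore at most $(1+2\kappa^2)\|f\|_{C^n}$ in absolute value.

(c) The nonnegative elements of $\mathcal U$ form a closed convex cone containing no line. By the theorems of Minkowski and Carathéodory, a nonzero element $e$ is a sum of at most $n+1$ elements of extreme rays. One of them, say $e'$, satisfies $0\le e'\le e$ and $\max e'\ge(\max e)/(n+1)$.

Build a list on which $e'$ vanishes. Start from the empty list, and append a point $y$ as long as one exists with $e'[c_1,\dots,c_j,y]=0$. Since $M$ is always invertible, this stops at some length $j\le n$. By (6), $e'$ is then $\prod_{i\le j}(y-c_i)$ times a continuous function with no zeros.

Suppose that $j<n$. The elements of $\mathcal U$ that vanish on this list form a space of dimension at least two. Take $e''$ in this space not proportional to $e'$. By (6), $|e''|\le Ce'$ for some finite $C$. Then $e'\pm e''/C\ge0$, which contradicts extremality. Hence $j=n$.

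It follows that $e'$ is proportional to $e_c$, and that $c\in\mathcal C$ because $e'\ge0$. Write $e'=\theta|e_c|$. Part (a) and $|p_c|\le1$ give $\theta\ge\kappa^{-2}\max e'$ and $e'\ge\theta\kappa^{-2}|p_c|$. This proves (c). ∎

**Upper bound.** A law $\lambda$ with $y\in[0,1]$ solves (2) if and only if it has the observed $Z$-marginal and its conditional laws satisfy $\nu_z(u)=q(z)$ almost everywhere. Let $\nu_z^*$ be the conditional law of $y$ under $\lambda^*$.

Fix $z$, and let $c\in\mathcal C$ attain $H(z)$. Since $e_c$ does not change sign, $|e_c|\in\mathcal U$. By Lemma (a), any probability law $\nu$ on $[0,1]$ with $\nu(u)=q(z)$ satisfies
$$\nu(|p_c|)\le\kappa^2\nu(|e_c|)=\kappa^2\nu_z^*(|e_c|)\le\kappa^4H(z). \tag{7}$$
For two such laws, Lemma (b) gives
$$|\nu'(f)-\nu''(f)|=\big|(\nu'-\nu'')(f-\beta_{c,f}^\top u)\big|\le6\kappa^6\|f\|_{C^n}H(z). \tag{8}$$
Take $f=y-\beta^\top u$, minimize over $\beta$, and integrate over $z$. This proves the upper bound in (4). The argument applies to all solutions of (2) with $y\in[0,1]$, whether or not they satisfy positivity.

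**Lower bound.** Fix $z$ with $D_0(x)H(z)>0$, and put $\tau=H(z)/\{(n+1)\kappa^4\}$. Lemma (c) gives
$$\nu_z^*(e)\ge\tau\max e\quad\text{for all nonnegative }e\in\mathcal U. \tag{9}$$

Because $\mu_x$ has full support, $D_0(x)$ is the distance from $y$ to $\mathcal U$ in $L_\infty(\mu_x)$. The finite-dimensional space $\mathcal U$ is weak-star closed, so duality gives
$$D_0(x)=\sup\big\{\mu_x(\xi y):\ \mu_x(|\xi|)=1,\ \mu_x(\xi u)=0\big\}.$$
Choose $\xi$ with $\mu_x(\xi y)\ge\frac34D_0(x)$, and let $\sigma^\pm=2\max(\pm\xi,0)\,\mu_x$. Since $1\in\mathcal U$, these are probability laws. They satisfy
$$\sigma^+(u)=\sigma^-(u),\qquad\sigma^+(y)-\sigma^-(y)\ge\tfrac32D_0(x).$$

Let $q_0=q(z)-\frac23\tau\sigma^+(u)$. We claim that $q_0$ lies in the convex cone $\mathcal R$ of vectors $\rho(u)$, where $\rho$ ranges over finite nonnegative measures with $\rho\ll\mu_x$. If not, separation gives $\beta\ne0$ with $\beta^\top q_0\le0$ and $\beta^\top\rho(u)\ge0$ for all such $\rho$. Then $e=\beta^\top u$ is nonnegative $\mu_x$-almost everywhere, hence everywhere, and it is not identically zero. By (9),
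$$\beta^\top q_0\ge\big(\tau-\tfrac23\tau\big)\max e>0,$$
which is a contradiction.

Choose $\rho$ with $\rho(u)=q_0$, and set $\nu^\pm=\rho+\frac23\tau\sigma^\pm$. These have total mass one because $1\in\mathcal U$, and they satisfy
$$\nu^\pm\ll\mu_x,\qquad\nu^\pm(u)=q(z),\qquad\nu^+(y)-\nu^-(y)\ge\tau D_0(x). \tag{10}$$

We next choose these laws measurably in $z$. The functions $H$, $D_0$ and $D_n$ are Borel, since each is an infimum over a countable dense set. The relation $\nu\ll\mu_x$ is Borel, since it says that the mass of $(\nu-j\mu_x)^+$ tends to zero as $j\to\infty$. Thus (10) defines a Borel set of triples $(z,\nu^+,\nu^-)$. By the Jankov–von Neumann theorem, a Borel subset of a product of standard Borel spaces has a universally measurable selection on its projection (Kechris, 1995, Theorem 18.1). After modification on a null set, we obtain Borel kernels $\nu_z^\pm$.

Where $D_0(x)H(z)=0$, put $\nu_z^\pm=\nu_z^*$. Combining these kernels with the observed law of $Z$ gives laws $\lambda^\pm$ that solve (2).

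It remains to check positivity. Let $S$ be a set of pairs $(y,x)$ with $\mu(S)=0$. Its sections are $\mu_x$-null for almost every untreated $x$, and so for almost every treated $x$ by Assumption 3. The modified kernels give these sections no mass, so $\lambda^\pm\{(y,x)\in S\}\le\lambda^*\{(y,x)\in S\}=0$. Hence $\lambda^\pm\in\Lambda$, and integrating (10) gives the lower bound in (4).

**Characterization.** Define
$$G_k(z)=\min_{c'\in[0,1]^k}\nu_z^*\Big\{\prod_{j=1}^k(y-c_j')^2\Big\}.$$
Doubling each node, and adding the node $0$ when $n$ is odd, shows that $H\le G_k$. Conversely, for $c\in\mathcal C$ the interior roots of $p_c$ have even multiplicity, so
$$|p_c(y)|=y^{i}(1-y)^{i'}\prod_{j=1}^{k'}(y-c_j')^2,\qquad i+i'+2k'=n,\quad k'\le k. \tag{11}$$
By Assumptions 3 and 4(i), almost every $\nu_z^*$ gives no mass to $\{0,1\}$. For such $z$, $H(z)=0$ if and only if (T) holds. Each of $D_0(x)=0$ and $D_n(x)=0$ is equivalent to (B). The characterization now follows from (4). ∎

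### B.3 Proof of Result 3

(i) Projecting $c(z)$ onto $[0,1]$ can only reduce $|Y^0-c(z)|$. Therefore
$$H(z)\le G_k(z)\le E_1\big[\{Y^0-c(z)\}^{2k}\mid Z=z\big].$$
Apply (4) with $D_n\le1$. The second claim is the case $c(z)=v-\psi^*$.

(ii) The upper bound follows from (i). All factors in (11) are at most one, and the endpoint factors are at least $\epsilon$ on $[\epsilon,1-\epsilon]$. Hence
$$H(z)\ge\epsilon^nG_k(z)\ge\epsilon^n\sigma^{2k}\inf_pE\{p(\xi)^2\},$$
where $p$ ranges over monic polynomials of degree $k$. The infimum is positive, because $1,\xi,\dots,\xi^k$ are linearly independent in $L_2$. Apply the lower bound in (4).

(iii) When $H(z)=0$, applying (8) to polynomials shows that every compatible conditional law has the same moments as $\nu_z^*$. The laws are on $[0,1]$, so they coincide. Thus $\Lambda=\{\lambda^*\}$.

(iv) By (iii), every compatible law has $Y^1=m(Y^0,X)$ almost surely among the treated. The added positivity condition transfers this equality to the untreated, for whom $Y^0=Y$. ∎

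### B.4 Proof of Result 4

We condition on the treatment indicators. Both $N_0/N$ and $N_1/N$ have positive limits. Constants $C$ do not depend on $N$.

**Step 1: the regression.** We use three standard properties of splines (Schumaker, 2007), for $0\le j\le r$.

- The spline space has dimension $J\le Ch^{-d}$.
- Its elements satisfy $\|f\|_{C^j}\le Ch^{-j-d/2}\|f\|_{L_2(\mu)}$.
- There is a vector of splines $\bar u$ with $\|\bar u-u\|_{C^j}\le Ch^{s-j}$.

Let $\phi=(\phi_1,\dots,\phi_J)^\top$ be an orthonormal basis in $L_2(\mu)$, and let $\widehat\Sigma=\mathbb P_0(\phi\phi^\top)$. The second property gives $\sup|\phi|^2\le Ch^{-d}$. Hence $E\|\widehat\Sigma-I\|_F^2\le Ch^{-2d}/N_0$, which tends to zero by (5). So the event $\mathcal E=\{\|\widehat\Sigma-I\|\le1/2\}$ has probability tending to one.

On $\mathcal E$, write $\widehat u=\bar u+\xi+\zeta$. Here $\xi$ is the least squares fit to the residuals $\varepsilon_i=g(W_i)-u(Y_i,X_i)$, and $\zeta$ is the fit to $u-\bar u$. Let $E'$ denote expectation given the untreated values of $(Y_i,X_i)$. Under $E'$ the residuals are independent and centered, with $E'|\varepsilon_i|^2\le1$. Therefore
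$$E'\|\xi\|_{L_2(\mu)}^2\le\frac{\operatorname{tr}\widehat\Sigma^{-1}}{N_0}\le\frac{2J}{N_0},\qquad\|\zeta\|_{L_2(\mu)}\le\sqrt2\,\sup|u-\bar u|\le Ch^s.$$
With the spline properties and (5), this gives
$$\epsilon_N:=\|\widehat u-u\|_{C^r}=O_P\big(N^{-1/2}h^{-r-d}+h^{s-r-d/2}\big)=o_P(1). \tag{12}$$

**Step 2: the criterion at the truth.** Write $\mathcal K_z=\mathcal K(\cdot,z)$. By the reproducing property and (2), $\Delta(\lambda^*)=\|T_1+T_2+T_3\|$ in $\mathcal H^{n+1}$, where
$$T_1=\lambda^*(\xi\,\mathcal K_z),\qquad T_2=(E_1-\mathbb P_1)\{g(W)\mathcal K_Z\},\qquad T_3=\lambda^*\{(\zeta+\bar u-u)\mathcal K_z\}.$$
On $\mathcal E$, we have $E'\|T_2\|^2\le1/N_1$ and $\|T_3\|\le C\|\varrho\|_{L_2(\mu)}h^s=o(N^{-1/2})$.

For $T_1$, define the $\mathcal H$-valued function
$$R(y,x)=\varrho(y,x)\,E_1(\mathcal K_Z\mid Y^0=y,X=x),$$
which satisfies $\|R\|_{\mathcal H}\le\varrho$. With $R_j=\mu(\phi_jR)$,
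$$T_1=\frac1{N_0}\sum_{i:A_i=0}\varepsilon_i\sum_j\big\{\widehat\Sigma^{-1}\phi(Y_i,X_i)\big\}_jR_j.$$
Independence of the residuals and Bessel's inequality give
$$E'\|T_1\|^2\le\frac1{N_0}\sum_{j,j'}(\widehat\Sigma^{-1})_{jj'}\langle R_j,R_{j'}\rangle\le\frac2{N_0}\sum_j\|R_j\|^2\le\frac{2\|\varrho\|_{L_2(\mu)}^2}{N_0}.$$
Thus $\Delta(\lambda^*)=O_P(N^{-1/2})$, and so $\Delta(\widehat\lambda)=O_P(N^{-1/2})$.

The terms $T_1$ and $T_2$ are conditionally independent and centered. If $\|\varrho\|_{L_2(\mu)}\le\Gamma$, Markov's inequality gives $\Pr(\|T_1+T_2\|>t_N,\ \mathcal E)\le\alpha$. Hence $\Delta(\lambda^*)\le t_N+N^{-1/2}$ with probability at least $1-\alpha-o(1)$. The remainder depends only on $\Gamma$ and the bounds listed in (iii). This proves (iii).

**Step 3: consistency.** Let
$$\Delta_0(\lambda)=\sup_{\|\beta\|\le1}\big|(\lambda-\lambda^*)(\beta^\top u)\big|.$$
Steps 1 and 2 give $\Delta_0(\widehat\lambda)\le\Delta(\widehat\lambda)+\Delta(\lambda^*)+C\epsilon_N=o_P(1)$.

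The space $\mathcal H$ is dense in the continuous functions, so $\Delta_0(\lambda)=0$ implies (2). The upper bound in B.2 then gives $|(\lambda-\lambda^*)(v-y)|\le B$, where $B=6\kappa^6E_1\{D_n(X)H(Z)\}$.

For $\epsilon>0$, the laws with $|(\lambda-\lambda^*)(v-y)|\ge B+\epsilon$ form a weakly compact set. The function $\Delta_0$ is lower semicontinuous and positive on this set, so it is bounded away from zero there. The probability that $\widehat\lambda$ belongs to the set therefore tends to zero. This proves (i).

**Step 4: the rate.** For a function $f(y,z)$, define
$$\|f\|_*=\max\big\{\|\partial_y^i\partial_z^jf\|_\infty:\ |j|\le\ell,\ i+|j|\le r\big\},$$
where these derivatives are required to be continuous. For any probability law $\lambda$, put
$$S=\sup_{\|f\|_*\le1}|(\lambda-\lambda^*)(f)|\le2,\qquad\delta=\Delta(\lambda)+\Delta(\lambda^*).$$
A $C^\ell$ vector function $\beta(z)$ has Sobolev norm at most $C\|\beta\|_{C^\ell}$. By Leibniz's rule, $\|\beta^\top(\widehat u-u)\|_*\le C\|\beta\|_{C^\ell}\,\epsilon_N$. Writing $u=\widehat u-(\widehat u-u)$ yields
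$$|(\lambda-\lambda^*)(\beta^\top u)|\le C\|\beta\|_{C^\ell}(\delta+\epsilon_NS). \tag{13}$$

Let $c(z)$ list each of $c_1(z),\dots,c_k(z)$ twice, followed by $0$ if $n$ is odd. Then $p(y,z)=p_{c(z)}(y)$ is nonnegative and $\lambda^*(p)\le G$.

For $\|f\|_*\le1$, let $\gamma(z)$ and $\beta_f(z)$ be the vectors of the Lemma for the nodes $c(z)$ and the function $f(\cdot,z)$. By the Hermite–Genocchi formula and the chain rule, the divided differences of $f$ and $u$ that define them have bounded $C^\ell$ norms in $z$. Since $M^{-1}$ is bounded, $\|\gamma\|_{C^\ell}$ and $\|\beta_f\|_{C^\ell}$ are bounded uniformly in $f$. From here on, constants may depend on the functions $c_j$, but not on $f$ or $\lambda$.

Lemma (a), together with (13) for $\gamma$, gives
$$\lambda(p)\le\kappa^2\lambda(\gamma^\top u)\le\kappa^4G+C(\delta+\epsilon_NS).$$
Lemma (b), together with (13) for $\beta_f$, then gives
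$$|(\lambda-\lambda^*)(f)|\le|(\lambda-\lambda^*)(\beta_f^\top u)|+3\kappa^2\{\lambda(p)+\lambda^*(p)\}\le C_1(\delta+\epsilon_NS)+6\kappa^6G.$$
Take the supremum over $f$. By (12), $C_1\epsilon_N\le1/2$ with probability tending to one. On that event, simultaneously for all $\lambda$,
$$S\le2C_1\{\Delta(\lambda)+\Delta(\lambda^*)\}+12\kappa^6G.$$
Since $\|v-y\|_*=1$, this bounds $|\lambda(v-y)-\psi^*|$. Applying it to $\widehat\lambda$, and to every $\lambda$ in the definition of $\widehat I$, proves (ii). ∎

### B.5 Proof of Result 5

The categorized proxy follows an ordinal probit mechanism with index $\eta(y)=2^y-1$. Assumptions 4 and 5 therefore hold throughout $\mathcal P_1$. The claims about $\widehat I$ follow from Result 4 with $n=2$ and $c_1(v)=v$.

For the lower bound, let $L_j(t)=(j!)^{-1}(d/dt)^j(t^2-t)^j$ be the shifted Legendre polynomial of degree $j\ge1$. On $[0,1]$ it is bounded by one in absolute value and is orthogonal to polynomials of lower degree. Since $0<\eta'<1.4$, the function
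$$\varrho_j(y)=1+\tfrac12L_j\{\eta(y)\}\,\eta'(y)$$
is a probability density with values in $[0,2]$.

Define $P_j$ by changing only the treated arm of $P_0$. Draw $Y^0$ from $\varrho_j$, draw $W$ from the same proxy mechanism, and draw $Y^1$ from the $P_0$-law of $Y$ given $(W,A=1)$. Then $P_j\in\mathcal P_0$.

Let $\varphi$ be the standard normal density. The treated densities of $W$ under $P_j$ and $P_0$ differ by $\frac12\int_0^1L_j(t)\varphi(w-t)\,dt$. Use the Hermite expansion
$$\varphi(w-t)=\varphi(w)\sum_{i\ge0}\frac{t^i\,\mathrm{He}_i(w)}{i!},\qquad\int|\mathrm{He}_i|\,\varphi\le\sqrt{i!}.$$
The terms with $i<j$ integrate to zero against $L_j$. The $L_1$ distance between the two densities is thus at most $\sum_{i\ge j}(i!)^{-1/2}\le C(j!)^{-1/2}$. The treated law of $Y$ given $W$ is the same under $P_j$ and $P_0$. So this bound also applies to the observed laws and to the difference in $E_1(Y)$.

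On the other hand, $\eta^{-1}(t)=\log_2(1+t)$ has a $j$th derivative of constant sign on $[0,1]$, with absolute value at least $(j-1)!\,2^{-j}$. Integrating by parts $j$ times gives
$$\Big|\int_0^1y\{\varrho_j(y)-1\}\,dy\Big|=\frac1{2\,j!}\Big|\int_0^1(\eta^{-1})^{(j)}(t)\,t^j(1-t)^j\,dt\Big|\ge\frac{8^{-j}}{2j(2j+1)}.$$

Let $j=j_N$ be the least positive integer with $j!\ge N^4$, so that $j_N=o(\log N)$. The laws of the full sample under $P_0$ and $P_{j_N}$ are then $O(1/N)$ apart in total variation. For every $\epsilon>0$, their ETTs differ by at least $N^{-\epsilon}$ once $N$ is large. By uniform coverage, $I_N$ contains both ETTs with $P_0$-probability at least $1-2\alpha-o(1)$. ∎
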